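# Contextual Gaussian Process Bandit Regret by Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can a Gaussian process posterior be trusted when the learner chooses its own data? How much machinery does it take to turn that trust into a regret bound? Krause and Ong bounded the contextual regret of their algorithm CGP-UCB in three settings. Known proofs use self-normalized martingale concentration in the agnostic setting and a sequence of grids on continuous domains. We give a short proof of the whole theorem that uses neither. We show that the regression error is a projection of an ordinary martingale, so that Azuma's inequality for vectors controls it. Markov's inequality for the volume of a single set replaces the grids. The exploration parameters and constants are the original ones, and every lemma is proved.

## 1 Introduction

Consider a learner who repeatedly sees a context, picks an action and observes a noisy payoff. Krause and Ong [1], extending Srinivas et al. [2], proved that an upper confidence rule competes with the best action for every context. Their theorem covers payoffs drawn from a Gaussian process (GP) on a finite or a convex domain, and fixed payoffs of bounded norm in a reproducing kernel Hilbert space (RKHS).

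The last setting is the hardest, and [1] imports its key estimate from [2]. The obstacle is that the regression weight given to an early noise term depends on later inputs, which in turn depend on that noise term. The usual response is a concentration inequality for a martingale measured in a random, changing norm. We remove the obstacle by an identity. Once each observation has its own noise coordinate, the error is an inner product with a martingale in a *fixed* Hilbert space.

Specifically, we

- obtain this identity, the size of the martingale and the information gain bound from one Gram–Schmidt computation;
- treat both Bayesian settings with one Gaussian tail estimate, without confidence bands or discretization;
- deduce the full theorem of [1], assuming only textbook linear algebra and probability.

## 2 The Contextual Bandit Model

Let $S$ be the set of actions, $Z$ the set of contexts and $X=S\times Z$. In round $t$ the learner sees $z_t$, picks $s_t$ and observes $y_t=f(x_t)+\epsilon_t$, where $x_t=(s_t,z_t)$. Its regret is
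$$r_t=\sup_{s\in S}f(s,z_t)-f(x_t),\qquad R_T=\sum_{t\le T}r_t .$$
Contexts and tie-breaking may depend measurably on the earlier rounds and on a random seed independent of $(f,\epsilon_1,\epsilon_2,\dots)$. Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_t$. Then $x_t$ is $\mathcal F_{t-1}$-measurable.

Fix $\sigma>0$ and a kernel $k$ on $X$ with $k(x,x)\le1$. With $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$, $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$ and $\mathbf y_t=[y_i]_{i\le t}$, define
$$\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf y_t,\qquad
\sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(x).$$

In the *Bayesian model*, $f\sim GP(0,k)$ and the $\epsilon_t$ are i.i.d. $N(0,\sigma^2)$, independent of $f$. Given $\mathcal F_t$, the process $f$ is then Gaussian with mean $\mu_t$ and variance $\sigma_t^2$. Adaptivity does not affect this: each input is a function of the seed and the earlier observations, so the likelihood is that of a fixed design.

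## 3 The Upper Confidence Rule and Its Upsets

Given parameters $\beta_t\ge0$, CGP-UCB plays
$$s_t\in\operatorname*{argmax}_{s\in S}\ \mu_{t-1}(s,z_t)+\beta_t^{1/2}\sigma_{t-1}(s,z_t).\tag{1}$$
Put $w_t=2\beta_t^{1/2}\sigma_{t-1}(x_t)$. Call an action an *upset* if it beats the chosen action by more than $w_t$, and write
$$U_t=\{s\in S:\ f(s,z_t)-f(x_t)>w_t\}.$$
If $U_t$ is empty, then $r_t\le w_t$.

For $x=(s,z_t)$, rule (1) gives $\mu_{t-1}(x)-\mu_{t-1}(x_t)\le\beta_t^{1/2}(\sigma_{t-1}(x_t)-\sigma_{t-1}(x))$. Subtracting, we see that $s\in U_t$ implies
$$(f-\mu_{t-1})(x)-(f-\mu_{t-1})(x_t)>\beta_t^{1/2}\big(\sigma_{t-1}(x)+\sigma_{t-1}(x_t)\big).\tag{2}$$
This is the only property of the rule that we use.

## 4 Bounds on the Regret and the Regression Error

### 4.1 The Regret Theorem

The bound involves the maximum information gain
$$\gamma_T=\sup_{x_1,\dots,x_T\in X}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_T).$$
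Points may repeat. This is how $\gamma_T$ is used in the proofs of [1, 2], and Appendix B shows that the theorem requires it.

**Theorem 1 (Krause and Ong [1]).** *Let $\delta\in(0,1)$, and run CGP-UCB in any of the following settings.*

1. *The Bayesian model holds, $X$ is finite, and $\beta_t=2\log(|X|t^2\pi^2/(6\delta))$.*

2. *The Bayesian model holds, and $X\subseteq[0,r]^d$ is compact and convex. The sample paths are differentiable, and for some $a,b>0$,*
$$\Pr\{\sup\nolimits_X|\partial_jf|>L\}\le ae^{-(L/b)^2}\qquad(L>0,\ j=1,\dots,d).$$
*The parameters are $\beta_t=2\log(2\pi^2t^2/(3\delta))+2d\log\big(t^2dbr\sqrt{\log(4da/\delta)}\big)$.*

3. *$X$ is arbitrary, and $f$ is fixed with RKHS norm $\|f\|_k\le B$. The noise satisfies $|\epsilon_t|\le\sigma$ and $\mathbb E[\epsilon_t\mid\epsilon_1,\dots,\epsilon_{t-1}]=0$. The parameters are $\beta_t=2B^2+300\gamma_t\log^3(t/\delta)$.*

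*Then, with $C_1=8/\log(1+\sigma^{-2})$,*
$$\Pr\Big\{R_T\le\sqrt{C_1T\beta_T\gamma_T}+2\ \text{ for all }T\ge1\Big\}\ge1-\delta .$$

The proof is in Appendix A. In settings 1 and 3 there are, with high probability, no upsets at all. In setting 2 the upsets have too little volume to contain a shrunken copy of $S$ around the best action.

### 4.2 The Error as a Projected Martingale

Let $H$ be the RKHS of $k$ and $\varphi(x)=k(x,\cdot)$. Enlarge $H$ to $H\oplus\ell^2$ by adjoining orthonormal vectors $u_1,u_2,\dots$, one for each round. Represent observation $i$ by
$$\psi_i=\varphi(x_i)+\sigma u_i .$$
Let $P_t$ be the orthogonal projection onto $\{\psi_1,\dots,\psi_t\}^\perp$, and put $g_i=\log\big(1+\sigma^{-2}\sigma_{i-1}^2(x_i)\big)$.

**Theorem 2.** *For all inputs, all noise values, all $t\ge0$ and all $x\in X$:*

*(a) $\sigma_t(x)=\|P_t\varphi(x)\|$.*

*(b) $\sum_{i\le t}\|P_iu_i\|^2\le\sum_{i\le t}g_i=\log\det(\mathbf I+\sigma^{-2}\mathbf K_t)\le2\gamma_t$.*

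*(c) If $f\in H$, then*
$$f(x)-\mu_t(x)=\langle f+M_t,\ P_t\varphi(x)\rangle,\qquad\text{where}\quad M_t=\sum_{i\le t}\frac{\epsilon_i}{\sigma}\,P_iu_i .$$

The point of (c) is that $\epsilon_i$ multiplies $P_iu_i$, a vector that is known before $\epsilon_i$ is drawn. So $M_t$ is a martingale, and (b) bounds the sum of its squared increments. All dependence on later inputs sits in $P_t\varphi(x)$, of which we need only the length.

## 5 Related Work

**The RKHS setting.** The estimate that [1] takes from [2] follows Dani et al. [3]. It combines a recursion for the error in the posterior norm, a stopped martingale, Freedman's inequality and an induction over rounds.

The standard route today is the method of mixtures [4, 5, 6]. Its simplified Hilbert space version, due to Whitehouse et al. [7], integrates exponential supermartingales against a Gaussian in finite dimension, and then passes to the limit by truncation and Fatou's lemma. The result must still be translated from operators to $\mu_t$ and $\sigma_t$. It gives the confidence multiplier $B+\sqrt{2\gamma_t+2\log(1/\delta)}$, which covers sub-Gaussian noise and is sharper than ours for large $\gamma_t$. However, it exceeds the prescribed $\beta_t^{1/2}$ when $B$ and $\gamma_t$ are small, so Theorem 1 needs a further argument there. Other recent proofs of self-normalized bounds go through online regression [8] or log-determinant potentials [9].

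The closest work is that of Martinez-Taboada, Gonzalez and Ramdas [10]. They quote a one-step inequality of Pinelis [11] and apply it to the hyperbolic cosine of the self-normalized norm, using that this norm only shrinks as inputs are added. Their squared step sizes equal our $\|P_iu_i\|^2$. The idea of controlling the error by Pinelis' method with these step sizes is therefore already in [10]. Their argument also uses the regularized covariance operator, the Sherman–Morrison formula and the elliptical potential lemma, and their Bernstein bound again has a term that does not shrink with $\gamma_t$.

Theorem 2(c) adds an explicit martingale which, to our knowledge, has not been used before. With it, the classical vector Azuma inequality applies unchanged. The short proof of Theorem 2 replaces the operator algebra, the translation to the GP formulas and the separate potential lemma, and small $\gamma_t$ needs no special treatment.

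**The continuous setting.** The proofs in [1, 2] build a grid for each round, establish confidence bounds on the grid and at the played point, and round the optimum to the grid. Later analyses such as [12] also discretize. We instead shrink the convex set towards its optimum and compare volumes. This device is borrowed from the analysis of universal portfolios and exponential weights [13, 14].

**Borrowed ingredients.** Treating noise as extra kernel coordinates is standard; see [15, Section 3.4]. The determinant identity in Theorem 2(b) and the final summation appear in [2], and (2) rearranges the usual optimism argument. Lemma 2.1 is the classical dimension-free Azuma inequality [11, 16]. We claim no novelty for these, and prove them so that no work is hidden.

## 6 Conclusions

The regret theorem for CGP-UCB follows from one projection identity, Azuma's inequality and a volume comparison. The identity explains why adaptive sampling does so little harm: a later input can only project the error caused by earlier noise, and a projection never lengthens a vector.

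## References

[1] A. Krause and C. S. Ong. Contextual Gaussian process bandit optimization. In *NIPS*, 2011.

[2] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010. Full version arXiv:0912.3995.

[3] V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

[4] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

[5] Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2013.

[6] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. In *ICML*, 2017.

[7] J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. In *NeurIPS*, 2023.

[8] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

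[9] D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

[10] D. Martinez-Taboada, T. Gonzalez, and A. Ramdas. Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. arXiv:2511.03606, 2025.

[11] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

[12] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393, 2025.

[13] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Mach. Learn.*, 35, 1999.

[14] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 69, 2007.

[15] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

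[16] O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. *Probab. Theory Related Fields*, 88, 1991.

## A Proofs of the Bounds

**Proof of Theorem 2.** The vectors $\psi_1,\dots,\psi_t$ have Gram matrix $\mathbf K_t+\sigma^2\mathbf I$, and their inner products with $\varphi(x)$ form $\mathbf k_t(x)$. Hence
$$P_t\varphi(x)=\varphi(x)-\sum_{i\le t}\alpha_i\psi_i,\qquad\alpha=(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(x).\tag{3}$$

(a) By (3), $\|P_t\varphi(x)\|^2=\langle\varphi(x),P_t\varphi(x)\rangle=k(x,x)-\alpha^\top\mathbf k_t(x)=\sigma_t^2(x)$.

(b) Since $u_i$ is orthogonal to $H$ and to $\psi_1,\dots,\psi_{i-1}$, the $i$th Gram–Schmidt vector is the orthogonal sum
$$v_i=P_{i-1}\psi_i=P_{i-1}\varphi(x_i)+\sigma u_i .$$
By (a), $\|v_i\|^2=\sigma^2e^{g_i}$. The Gram determinant $\det(\mathbf K_t+\sigma^2\mathbf I)$ equals $\prod_{i\le t}\|v_i\|^2$, which gives the equality in (b). Among $v_1,\dots,v_i$, only $v_i$ is not orthogonal to $u_i$, and $\langle u_i,v_i\rangle=\sigma$. Therefore
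$$\|P_iu_i\|^2=1-\sigma^2/\|v_i\|^2=1-e^{-g_i}\le g_i .$$

(c) The vector $F=f+\sum_{i\le t}(\epsilon_i/\sigma)u_i$ satisfies $\langle F,\varphi(x)\rangle=f(x)$ and $\langle F,\psi_i\rangle=y_i$ for $i\le t$. So (3) gives $\langle F,P_t\varphi(x)\rangle=f(x)-\mu_t(x)$. Since $P_iP_t=P_t$ for $i\le t$, replacing each $u_i$ in $F$ by $P_iu_i$ leaves this inner product unchanged. ∎

**Lemma 2.1 (Azuma's inequality for vectors).** *Let $M_n=\sum_{i\le n}\eta_ih_i$. Suppose the $\eta_i\in[-1,1]$ are martingale differences for $(\mathcal F_i)$, and the $h_i$ are $\mathcal F_{i-1}$-measurable vectors in a Hilbert space with $\sum_{i\le n}\|h_i\|^2\le V$ for a constant $V$. Then for every $\ell>0$,*
$$\Pr\{\|M_n\|^2>2V\ell\}\le2e^{-\ell}.$$

**Proof.** We may assume $V>0$. Put $\lambda=\sqrt{2\ell/V}$. Condition on $\mathcal F_{i-1}$, and write $m=\|M_{i-1}\|$ and $c=\|h_i\|$. Then
$$\|M_i\|^2\le m^2+c^2+2\eta_i\langle M_{i-1},h_i\rangle .$$
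The right side lies in $[(m-c)^2,(m+c)^2]$, and its conditional mean is the midpoint of this interval. The function $q\mapsto\cosh(\lambda\sqrt q)$ is a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Bounding it by its chord gives
$$\mathbb E\big[\cosh(\lambda\|M_i\|)\mid\mathcal F_{i-1}\big]\le\frac{\cosh\lambda(m-c)+\cosh\lambda(m+c)}2=\cosh(\lambda m)\cosh(\lambda c)\le\cosh(\lambda m)\,e^{\lambda^2c^2/2}.$$
Thus $\cosh(\lambda\|M_i\|)\exp\big(-\frac{\lambda^2}2\sum_{j\le i}\|h_j\|^2\big)$ is a supermartingale starting at 1, and $\mathbb E\cosh(\lambda\|M_n\|)\le e^{\lambda^2V/2}=e^\ell$. By Markov's inequality, the probability in question is at most $e^\ell/\cosh(2\ell)\le2e^{-\ell}$. ∎

This proof needs only the numbers $\langle h_i,h_j\rangle$, $j\le i$, to be $\mathcal F_{i-1}$-measurable. For $h_i=P_iu_i$ they are continuous functions of $\mathbf K_i$, so $H$ need not be separable.

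**Proof of Theorem 1.** We first show that, with probability at least $1-\delta$,
$$r_t\le w_t+1/t^2\qquad\text{for all }t\ge1.\tag{4}$$

In the Bayesian model, fix $s\in S$ and condition on $\mathcal F_{t-1}$. The left side of (2) is then a centered Gaussian with standard deviation at most $\sigma_{t-1}(x)+\sigma_{t-1}(x_t)$. The Gaussian tail bound gives
$$\Pr\{s\in U_t\}\le e^{-\beta_t/2}.\tag{5}$$

*Setting 1.* By (5), the probability that some $U_t$ is nonempty is at most $\sum_t|S|e^{-\beta_t/2}\le\sum_t6\delta/(\pi^2t^2)=\delta$.

*Setting 2.* Put $L=b\sqrt{\log(4da/\delta)}$ and $\rho_t=1/(t^2drL)$. The set $S$ is compact and convex, with $\ell_1$-diameter at most $dr$. Let $\nu$ be the uniform probability measure on $S$ within its affine hull. By (5) and Fubini's theorem,
$$\mathbb E\,\nu(U_t)\le e^{-\beta_t/2}=\rho_t^d\cdot\frac{3\delta}{2\pi^2t^2}.$$
By Markov's inequality, $\nu(U_t)<\rho_t^d$ for all $t$, except with probability at most $\delta/4$. By the derivative bound, $f$ is $L$-Lipschitz for the $\ell_1$ norm, except with probability at most $dae^{-(L/b)^2}=\delta/4$.

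Suppose both properties hold but $r_t>w_t+1/t^2$. Let $s^*$ maximize $f(\cdot,z_t)$. Every action within distance $\rho_tdr$ of $s^*$ has payoff within $1/t^2$ of the best, and so lies in $U_t$. Since $s_t\notin U_t$, this forces $\rho_t<1$. By convexity, $U_t$ then contains $(1-\rho_t)s^*+\rho_tS$. This set has measure $\rho_t^{\dim S}\ge\rho_t^d$, a contradiction.

*Setting 3.* Since $f$ is fixed, $\mathcal F_t$ is generated by the seed and $\epsilon_1,\dots,\epsilon_t$, so the $\epsilon_t/\sigma$ are martingale differences for it. By Theorem 2(b), Lemma 2.1 applies to $M_{t-1}$ with $V=2\gamma_t$. For $t\ge2$, take $\ell=37.5\log^3(t/\delta)$, which is at least $3\log(t/\delta)$. This gives
$$\Pr\{\|M_{t-1}\|^2>150\gamma_t\log^3(t/\delta)\}\le2\delta/t^3 .$$
These bounds sum to at most $\delta$ over $t\ge2$, and $M_0=0$. So with probability at least $1-\delta$, for all $t$,
$$\|f+M_{t-1}\|^2\le2B^2+2\|M_{t-1}\|^2\le\beta_t .$$
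Theorem 2(a), (c) and the Cauchy–Schwarz inequality then give $|f-\mu_{t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ on all of $X$. This rules out (2), so every $U_t$ is empty.

*Summation.* Since $g_t\ge0$, Theorem 2(b) shows that $\gamma_t$ is nondecreasing, and hence so is $\beta_t$ in each setting. Since $\sigma_{t-1}^2(x_t)\le1$, concavity of the logarithm gives $g_t\ge\sigma_{t-1}^2(x_t)\log(1+\sigma^{-2})$. Thus $w_t^2\le\frac12C_1\beta_Tg_t$ for $t\le T$. On the event (4), the Cauchy–Schwarz inequality and Theorem 2(b) give, for every $T$,
$$R_T\le\Big(T\sum_{t\le T}w_t^2\Big)^{1/2}+\frac{\pi^2}6\le\sqrt{C_1T\beta_T\gamma_T}+2 .\qquad∎$$

## B Repeated Points in the Information Gain

This remark is not used in the proof. The notation in [1] writes $\gamma_T$ as a maximum over subsets. Theorem 1 would be false if this meant sets of at most $T$ distinct points.

Take one context and two actions with independent $N(0,1)$ payoffs. Under that reading $C_1\gamma_T=8$ for $T\ge2$, so the bound $\sqrt{8T\beta_T}+2$ does not depend on $\sigma$. Let $\delta=0.1$, and fix $T$ so large that this bound is below $T/2$.

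Given $f$, the Kullback–Leibler divergence of the first $T$ rounds from a run on pure noise is at most $T\max f^2/(2\sigma^2)$. By Pinsker's inequality, the actions become independent of $f$ in total variation as $\sigma\to\infty$. The probability that the most played action is worse than the other by more than 1 therefore tends to $\Pr\{N(0,2)>1\}>0.2>\delta$. On that event $R_T>T/2$.
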